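\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbU}{\mathbb{U}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}

\title[PH optimizer dynamics and the approximation threshold]{Port-Hamiltonian optimizer dynamics and the exact approximation threshold of optimal control with Lipschitz nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
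We study finite-horizon optimal control of a linear system in feedback with finitely many nonexpansive nonlinearities. The state cost is smooth and convex, the control cost is quadratic, and convex input constraints are allowed. These problems are nonconvex and include port-Hamiltonian (pH) plants with cocoercive resistive elements. A pairing of forward and adjoint trajectories of the linear part defines a number $\gamma$. For every $\rho>1+\gamma^2$, we construct an infinite-dimensional monotone pH system that converges exponentially to a control whose cost is at most $\rho$ times the global optimum. For every finite-dimensional rational linear part, $1+\gamma^2$ is the exact threshold of efficient approximation when the dimension grows by adding copies of the linear part, coupled through the nonlinearities. Larger factors are attained in polynomial time. Smaller factors are NP-hard and require exponentially many evaluations of the nonlinearities. Finally, for two quadratic tracking problems for maximally monotone pH plants, one of which assumes strong monotonicity, we compute the threshold over all horizons and show that a static control-by-interconnection attains it.
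\end{abstract}
\maketitle

\section{Introduction}
\noindent Monotone \emph{port-Hamiltonian (pH) systems} \cite{CamSch23} describe physical plants with nonlinear dissipation, and they also describe algorithms. The primal-dual gradient method of convex optimization is of this type \cite{Steg15}. A plant and an algorithm can therefore be coupled through their ports, which links \emph{control-by-interconnection} to suboptimal model predictive control \cite{Pham22}.

Gernandt and Schaller \cite{GS25} carried this idea over to continuous-time optimal control. They introduced monotone pH systems in Hilbert spaces, showed that the primal-dual \emph{optimizer dynamics} belongs to this class, and coupled it to a nonlinear monotone plant. The interconnection is developed further in \cite{GPS26}, and the optimizer dynamics in \cite{vdS26,IvdS26}. In \cite{GS25,vdS26,IvdS26}, the problem solved by the optimizer has linear dynamics, and the closed-loop result of \cite{GS25} concerns stability. This leaves open the question that motivates using an optimizer at all. How close to the optimal cost of the \emph{nonlinear} plant can a monotone optimizer get, and could another efficient method do better?

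The difficulty is that a monotone plant does not give a convex optimal control problem, and local minimizers may be arbitrarily bad. Consider dry friction, $\dot x\in-\operatorname{Sign}(x)+u$, $x(0)=0$, with cost $\int_0^{t_f}(x-r)^2+u^2\,\dd\tau$, a large constant $r$ and $t_f=r^2$. The control $u=0$ is a strict local minimizer in $L^\infty$ and costs $r^4$. The control that equals $1+r$ on $[0,1]$ and $1$ afterwards costs $O(r^2)$. Moment relaxations \cite{Lass08} approach the global optimum of polynomial problems, but their size grows quickly with the dimension and the relaxation order. Many nonlinear control problems are known to be NP-hard \cite{BlonTsit00}.

This paper makes three contributions. The first two concern plants
\[
\dot x=Ax+Bu+\sum_{i=1}^kG_i\psi_i(C_ix)+f
\]
with nonexpansive $\psi_i$, a finite horizon, a smooth convex state cost and a quadratic control cost. Convex input constraints are allowed, state constraints are not. First, we define a number $\gamma$ from the linear part and the type of cost and constraint. For each $\rho>1+\gamma^2$ we construct a monotone pH optimizer whose equilibrium is within the factor $\rho$ of the global optimum and certifies this. The result holds in Hilbert spaces and uses no derivatives of the $\psi_i$. Second, we prove that for \emph{every} finite-dimensional rational linear part, no efficient algorithm guarantees a factor below $1+\gamma^2$, unless $\mathrm P=\mathrm{NP}$. If the $\psi_i$ can only be evaluated, the lower bound is unconditional. Here the dimension grows by adding copies of the linear part, which the $\psi_i$ may couple. In this worst-case sense, monotone pH optimizers are as good as any efficient method. Third, we consider the plants $\dot x\in-M(x)+Bu+f$ of \cite{GS25} without a Lipschitz assumption. For quadratic state tracking with $c$-strongly monotone $M$ and $\|B\|\le\beta$, the threshold over all horizons is
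\begin{equation}\label{eq:rho0}
\rho_0=\tfrac12\Big(1+\sqrt{1+\beta^2/c^2}\Big).
\end{equation}
For unconstrained quadratic tracking of the collocated output, with $M$ merely monotone, it is $2$. Static interconnections attain both values.

Several ingredients have predecessors. Colombino, Simpson-Porco and Bernstein \cite{Colo19} use robust control multipliers to certify monotonicity of an approximate gradient, and they bound the distance of its equilibrium from a stationary point. The loss caused by optimizing a surrogate model is estimated in \cite{Lin26}. Our two multiplier inequalities and their coupling condition have the form known from gain scheduling \cite{Pack94,ApkaGahi95}, which is also the origin of the idea to place a copy of the nonlinearity in the controller. Convexification by orthogonal sums of trajectories is familiar from the lossless S-procedure \cite{MegrTrei93}. The estimates for static feedback are related to the parallel projections of \cite{DGS93}. Optimal cost ratios are known for linear plants in competitive control \cite{GoelHass21,Saba22}, and a constant of the form \eqref{eq:rho0} appears in online optimization \cite{Goel19}. There the obstacle is lack of preview, whereas our lower bounds hold with all data known in advance. We use the hidden-direction technique of \cite{NemiYudi83} and the inapproximability of norm maximization over polytopes \cite{BellRoga95,Brie02}. Turning the extremal objects of a convex relaxation into hard instances is the theme of \cite{Ragh08} for constraint satisfaction. To our knowledge, the optimizer, its global guarantee and the matching lower bound are new.

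Section~\ref{sec:class} introduces the problem class, states the main theorem and characterizes $\gamma$ by multipliers. Section~\ref{sec:opt} constructs the optimizer dynamics, and Section~\ref{sec:hard} proves the lower bounds. Section~\ref{sec:cbi} treats monotone pH plants and control-by-interconnection.

\medskip
\noindent\textbf{Notation and preliminaries.} All Hilbert spaces are real and separable, with norm $|\cdot|$. We write $L^2(X)=L^2([0,t_f],X)$, with norm $\|\cdot\|$. The norm of $L^1([0,t_f],\R^k)$ is $\|a\|_1=\sum_i\int_0^{t_f}|a_i|\,\dd\tau$, and $[m,a]=\sum_i\int_0^{t_f}m_ia_i\,\dd\tau$. Physical time is denoted by $\tau$ and the time of the optimizer by $t$. A map is \emph{nonexpansive} if it is $1$-Lipschitz.

A possibly set-valued operator $M$ on $X$ is \emph{accretive} (or monotone) if $\langle z_1-z_2,x_1-x_2\rangle\ge0$ for all $z_j\in M(x_j)$. It is \emph{m-accretive} if, in addition, $I+M$ is onto. Following \cite{GS25}, we then call $\dot x\in-M(x)+Bu$, $y=B^*x$, a \emph{maximally monotone pH system}. We use the following facts from \cite{Brez73}. The sum of an m-accretive operator and an everywhere defined Lipschitz accretive operator is m-accretive. Let $M$ be m-accretive and let $M-cI$ be accretive, $c\ge0$. Then $\dot x\in-M(x)+g$ has a unique weak solution for each $g\in L^2(X)$ and each initial value in $\overline{D(M)}$. Two solutions with the same initial value satisfy
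\begin{equation}\label{eq:incr}
\tfrac12|x_1(\tau)-x_2(\tau)|^2+c\int_0^\tau|x_1-x_2|^2\le\int_0^\tau\langle g_1-g_2,x_1-x_2\rangle .
\end{equation}
If $c>0$, then $M$ has a unique zero $\hat x$, and $|x(t)-\hat x|\le e^{-ct}|x(0)-\hat x|$ for $g=0$.

\section{Nonlinear optimal control problems and their threshold}\label{sec:class}
\noindent We separate the data into a linear part, which determines the threshold, and the remaining data, over which all guarantees are uniform.

\begin{defn}[Structure and problem]\label{def:class}
A \emph{structure} $\Sigma$ consists of a horizon $t_f>0$, the generator $A$ of a $C_0$-semigroup on $X$, bounded linear operators $B:U\to X$, $H:X\to Y$, $G_i:V_i\to X$ and $0\ne C_i:X\to V_i$ for $i=1,\dots,k$, and two numbers $\sigma\in[0,1]$ and $\nu\in\{0,1\}$. A \emph{problem with structure} $\Sigma$ is given by
\begin{itemize}
\item[(i)] a number of copies $d\ge1$, and $x^0\in X^d$, $f\in L^2(X^d)$, $r\in L^2(Y^d)$;
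\item[(ii)] nonexpansive maps $\psi_i:V_i^d\to V_i^d$;
\item[(iii)] a differentiable $\ell:Y^d\to[0,\infty)$ such that $\nabla\ell$ is $2$-Lipschitz and $\ell-\sigma|\cdot|^2$ is convex;
\item[(iv)] a nonempty closed convex set $\bbU\subseteq U^d$, with $\bbU=U^d$ if $\nu=1$.
\end{itemize}
The operators of $\Sigma$ act on each copy separately. A control $u\in L^2(U^d)$ is \emph{admissible} if it takes values in $\bbU$. Its cost is
\begin{equation}\label{eq:ocp}
\begin{gathered}
J(u)=\int_0^{t_f}\ell(Hx-r)+|u|^2\,\dd\tau,\\
\dot x=Ax+Bu+\sum_{i=1}^kG_i\psi_i(C_ix)+f,\qquad x(0)=x^0,
\end{gathered}
\end{equation}
where $x$ is the mild solution. The infimum of $J$ over admissible controls is denoted by $J_*$.
\end{defn}

Other Lipschitz constants and control weights can be absorbed into $G_i$, $H$ and $B$. Quadratic tracking corresponds to $\sigma=1$. To treat one given plant, take $d=1$. The copies allow the dimension to grow while the linear part stays fixed.

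\medskip
\noindent\textbf{Port-Hamiltonian plants.} Let $-A_0$ be linear and m-accretive, and let $E_i:V_i\to X$ be bounded. Consider resistive elements $N_i$ with $\langle N_i(v)-N_i(v'),v-v'\rangle\ge|N_i(v)-N_i(v')|^2$. After scaling $E_i$, this includes all Lipschitz gradients of convex dissipation potentials. The condition says exactly that $\psi_i=I-2N_i$ is nonexpansive. Hence the maximally monotone pH system with $M(x)=-A_0x+\sum_iE_iN_i(E_i^*x)$ has the form \eqref{eq:ocp} with
\begin{equation}\label{eq:phstructure}
A=A_0-\tfrac12\sum_iE_iE_i^*,\qquad G_i=\tfrac12E_i,\qquad C_i=E_i^*.
\end{equation}

\medskip
\noindent\textbf{Basic estimates.} We set $V=V_1\times\dots\times V_k$, $Gw=\sum_iG_iw_i$, $Cx=(C_ix)_i$ and $\psi=(\psi_i)_i$. A function $m$ with values in $\R^k$ multiplies $V$-valued functions blockwise. Let
\[
(Sg)(\tau)=\int_0^\tau e^{(\tau-\tau')A}g(\tau')\,\dd\tau' .
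\]
Both $S$ and its $L^2$-adjoint $S^*$ are bounded from $L^1$ to $L^\infty$. The letter $K$ denotes constants that do not depend on the data (i)--(iv), in particular not on $d$. By the Gronwall lemma,
\begin{equation}\label{eq:gronwall}
x=S(Gw+g),\quad |w|\le|Cx|\ \text{a.e.}\qquad\Longrightarrow\qquad\sup_\tau|x(\tau)|\le K\|g\|.
\end{equation}
The same holds with $(S^*,C^*,G^*)$ in place of $(S,G,C)$. Next, (iii) gives $0\le\ell(y+e)\le\ell(y)+\langle\nabla\ell(y),e\rangle+|e|^2$. The choice $e=-\frac12\nabla\ell(y)$ shows that
\begin{equation}\label{eq:ell}
|\nabla\ell(y)|^2\le4\ell(y),\qquad\text{and hence}\qquad\sqrt{\ell(y+e)}\le\sqrt{\ell(y)}+|e| .
\end{equation}
Together with \eqref{eq:gronwall}, this yields
\begin{equation}\label{eq:Jlip}
\big|\sqrt{J(u_1)}-\sqrt{J(u_2)}\big|\le K\|u_1-u_2\|.
\end{equation}

\medskip
\noindent\textbf{The threshold.} A \emph{forward trajectory} is a pair $h=(u,w)\in L^2(U^d\times V^d)$, for any $d$, with state $x=S(Bu+Gw)$. A \emph{backward trajectory} is a pair $h^\circ=(\eta,q)\in L^2(Y^d\times V^d)$, for any $d$, with state $p=S^*(H^*\eta+C^*q)$. Thus $-\dot p=A^*p+H^*\eta+C^*q$ and $p(t_f)=0$. We define
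\begin{equation}\label{eq:forms}
\begin{aligned}
Q(h)&=\|u\|^2+\sigma\|Hx\|^2,&\qquad s_i(h)&=|C_ix|^2-|w_i|^2,\\
Q^\circ(h^\circ)&=\|\eta\|^2+\nu\|B^*p\|^2,& s_i^\circ(h^\circ)&=|G_i^*p|^2-|q_i|^2 .
\end{aligned}
\end{equation}
The function $s_i(h)\in L^1$ is the power absorbed at the $i$-th internal port, in scattering variables. For nonnegative $a,b\in L^1([0,t_f],\R^k)$, let $\Phi(a,b)=\sum_i\int_0^{t_f}\sqrt{a_ib_i}\,\dd\tau$.

\begin{defn}\label{def:gamma}
For a structure $\Sigma$, we set
\[
\gamma=\sup\big\{\Phi(s(h),s^\circ(h^\circ))\ \big|\ s(h)\ge0,\ s^\circ(h^\circ)\ge0,\ Q(h)\le1,\ Q^\circ(h^\circ)\le1\big\}.
\]
\end{defn}
\noindent By \eqref{eq:gronwall}, $\gamma$ is finite. Proposition~\ref{prop:phbound} bounds it for strongly monotone pH plants, independently of the horizon.

To speak of algorithms, we call $\Sigma$ \emph{rational} if all spaces are Euclidean spaces $\R^j$ and all matrix entries, $t_f$ and $\sigma$ are rational. The structure is fixed and is not part of the input.

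\begin{defn}\label{def:alg}
An algorithm receives $d$, a rational $x^0$, the rational values of step functions $f,r$ on a uniform dyadic grid, an accuracy $\varepsilon>0$, and a bound
\[
D\ge1+|x^0|+\|f\|+\|r\|+|\psi(0)|+\sqrt{\ell(0)}+\dist(0,\bbU).
\]
It may evaluate $\psi$, $\nabla\ell$ and $\proj_\bbU$ at rational points to any tolerance. The answers are rational vectors of polynomial length, and those for $\proj_\bbU$ lie in $\bbU$. The algorithm is a \emph{$\rho$-approximation} if it returns an admissible step control with $J(u)\le\rho J_*+\varepsilon$. It is \emph{efficient} if its running time is polynomial in the input length, $D$ and $1/\varepsilon$.
\end{defn}

Our main result is the following.

\begin{thm}\label{thm:main}
Let $\Sigma$ be a structure.
\begin{itemize}
\item[(a)] Let $\rho>1+\gamma^2$. For every problem with structure $\Sigma$, the maximally monotone pH system \eqref{eq:flow} with $\theta=\rho-1$ converges exponentially, at a rate depending only on $\Sigma$ and $\rho$. Its equilibrium defines an admissible control $\hat u$ with $J(\hat u)\le\rho J_*$.
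\end{itemize}
Assume in addition that $\Sigma$ is rational.
\begin{itemize}
\item[(b)] If $\rho>1+\gamma^2$, then there is an efficient $\rho$-approximation.
\item[(c)] If $1\le\rho<1+\gamma^2$, then every $\rho$-approximation needs, in the worst case, a number of evaluations of $\psi$ that is exponential in $d$. This includes randomized algorithms with success probability at least $1/2$. Moreover, $\rho$-approximation is NP-hard when $\psi$ is given by an explicit description that can be evaluated in polynomial time. Both statements hold for quadratic $\ell$ and fixed $D$ and $\varepsilon$.
\end{itemize}
\end{thm}
\noindent Part (a) is proved in Section~\ref{sec:opt}, part (b) in Appendix~\ref{app:disc}, and part (c) in Section~\ref{sec:hard}.

\medskip
\noindent\textbf{Multipliers.} Pairs of trajectories that are nearly extremal in Definition~\ref{def:gamma} will produce hard problems. The optimizer is built from the dual objects. To obtain these as bounded functions, we need a version of Definition~\ref{def:gamma} that tolerates violations of the sign conditions.

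\begin{lem}\label{lem:robust}
For every $\gamma_1>\gamma$ there is $K_0$ such that, for all trajectories $h,h^\circ$ and all nonnegative $a,b\in L^1([0,t_f],\R^k)$,
\[
2\Phi(a,b)\le\gamma_1\big(Q(h)+Q^\circ(h^\circ)\big)+K_0\big(\|a-s(h)\|_1+\|b-s^\circ(h^\circ)\|_1\big).
\]
\end{lem}
\begin{proof}
See Appendix~\ref{app:robust}.
\end{proof}

\begin{prop}\label{prop:mult}
Let $\theta>\gamma^2$. There are $\kappa_0>0$ and positive rational step functions $m_i,m_i^\circ$ on a dyadic grid such that $\theta m_im_i^\circ\ge1$ for all $i$ and, for all $h$ and $h^\circ$,
\begin{align}
[m,s(h)]&\le Q(h)-\kappa_0\|h\|^2,\label{eq:P}\\
[m^\circ,s^\circ(h^\circ)]&\le Q^\circ(h^\circ)-\kappa_0\|h^\circ\|^2.\label{eq:Pdual}
\end{align}
Conversely, if bounded positive $m,m^\circ$ satisfy these conditions for some $\theta>0$ with $\kappa_0=0$, then $\gamma^2\le\theta$.
\end{prop}
\begin{proof}
The converse follows from $\Phi(s,s^\circ)^2\le\theta\,[m,s]\,[m^\circ,s^\circ]$ for $s,s^\circ\ge0$.

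Fix $\gamma<\gamma_1<\sqrt\theta$. For $a',b'\in L^1([0,t_f],\R^k)$, let $\pi(a',b')$ be the infimum of
\[
\gamma_1\big(Q(h)+Q^\circ(h^\circ)\big)-2\Phi(a,b)+K_0\|a'+a-s(h)\|_1+K_0\|b'+b-s^\circ(h^\circ)\|_1
\]
over all $h,h^\circ$ and all $a,b\ge0$. By Lemma~\ref{lem:robust}, $|\pi(a',b')|\le K_0(\|a'\|_1+\|b'\|_1)$. The functional $\pi$ is positively homogeneous. It is also subadditive, because $\Phi$ is superadditive and the quantities \eqref{eq:forms} add when two trajectories are placed on disjoint sets of copies. The Hahn--Banach theorem therefore gives $m,m^\circ\in L^\infty$ with
\[
\gamma_1\big([m,a']+[m^\circ,b']\big)\le\pi(a',b')\qquad\text{for all }a',b'.
\]
The choices $(a',b')=(s(h),0)$ and $(0,s^\circ(h^\circ))$ yield \eqref{eq:P} and \eqref{eq:Pdual} with $\kappa_0=0$. The choice $(-a,-b)$ yields $\gamma_1([m,a]+[m^\circ,b])\ge2\Phi(a,b)$. Taking multiples of indicator functions, we find that almost everywhere $\gamma_1(\alpha m_i+m_i^\circ/\alpha)\ge2$ for all $\alpha>0$. Hence $m_i,m_i^\circ>0$ and $\gamma_1^2m_im_i^\circ\ge1$. In particular, both multipliers are bounded away from zero.

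Next we make the inequalities strict. The norm of $S$ on $L^2$ with weight $e^{-\alpha\tau}$ tends to zero as $\alpha\to\infty$. For large $\alpha$, the multiplier $m_i^1=e^{-\alpha\tau}$ thus satisfies
\[
[m^1,s(h)]\le\tfrac12\|u\|^2-\tfrac12e^{-\alpha t_f}\|w\|^2\le Q(h)-\tfrac12e^{-\alpha t_f}\|h\|^2 .
\]
Replace $m$ by a convex combination of $m$ and $m^1$ with a small weight on $m^1$. Treat $m^\circ$ likewise, using $e^{-\alpha(t_f-\tau)}$. Then $\kappa_0>0$, and $\theta m_im_i^\circ$ is still bounded below by a number larger than $1$.

Finally, substitute $w=m^{-1/2}\hat w$. Inequality \eqref{eq:P} holds for some $\kappa_0>0$ if and only if the form
\[
\|u\|^2+\|\hat w\|^2+\sigma\|Hx\|^2-\|m^{1/2}Cx\|^2,\qquad x=S(Bu+Gm^{-1/2}\hat w),
\]
is coercive in $(u,\hat w)$, and it suffices to check this for $d=1$. Since $S:L^1\to L^\infty$ is bounded, the form depends continuously in norm on $m^{\pm1/2}\in L^2$. The same applies to \eqref{eq:Pdual}. We may therefore replace $m$ and $m^\circ$ by their averages on a fine dyadic grid. By the Cauchy--Schwarz inequality, averaging preserves the lower bound on $m_im_i^\circ$. A further small perturbation makes the values rational.
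\end{proof}
\noindent For fixed $\theta$, the conditions of Proposition~\ref{prop:mult} are convex in $(m,m^\circ)$. They involve only $\Sigma$, so one choice of multipliers serves all problems with this structure.

\section{Optimizer dynamics for the nonlinear plant as a monotone pH system}\label{sec:opt}
\noindent Fix $\theta>\gamma^2$ and multipliers as in Proposition~\ref{prop:mult}, and set
\[
\mu_i=\frac1{\theta m_i^\circ},\qquad\text{so that}\qquad0<\mu_i\le m_i .
\]
In this section, constants may also depend on these choices. The optimizer keeps two trajectories. One is a plan that need not obey the nonlinear relations. The other is a correction of the plan which, at equilibrium, is a trajectory of the plant.

The correction comes from a convex linear-quadratic problem. If $\nu=1$, let $\calF w$ be the minimizer of
\[
u\mapsto\|u\|^2+\|Hx\|^2+\theta\|\mu^{1/2}Cx\|^2,\qquad x=S(Bu+Gw).
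\]
If $\nu=0$, let $\calF=0$. In both cases,
\begin{equation}\label{eq:F}
\calF=-\nu(I+B^*WB)^{-1}B^*WG,\qquad W=S^*(H^*H+\theta C^*\mu C)S .
\end{equation}

\begin{lem}\label{lem:F}
There is $\kappa_1>0$ such that every forward trajectory $e=(u,w)$ with $u=\calF w$ and state $x$ satisfies
\begin{equation}\label{eq:D}
-[\mu,s(e)]\ge\theta^{-1}\big(\|u\|^2+\|Hx\|^2\big)+\kappa_1\|w\|^2 .
\end{equation}
\end{lem}
\begin{proof}
Let $Z=\|u\|^2+\|Hx\|^2+\theta\|\mu^{1/2}Cx\|^2$. Consider the backward trajectory $h^\circ=(\eta,q)=(Hx,\theta\mu Cx)$ with state $p$. By \eqref{eq:F}, $u=-\nu B^*p$. Therefore
\[
Z=Q^\circ(h^\circ)+\|(m^\circ)^{1/2}q\|^2\le K\|h^\circ\|^2,\qquad Z=\|u\|^2+\langle p,Bu+Gw\rangle=\langle G^*p,w\rangle .
\]
The first relation and \eqref{eq:Pdual} give $\|(m^\circ)^{1/2}G^*p\|^2\le Z-\kappa_0\|h^\circ\|^2\le(1-\kappa')Z$ with a constant $\kappa'\in(0,1)$. The second relation and the Cauchy--Schwarz inequality then give $Z\le(1-\kappa')\theta\|\mu^{1/2}w\|^2$. Dividing by $\theta$ and rearranging proves the claim.
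\end{proof}

The state of the optimizer is $\zeta=(\bar u,\bar w,w)\in L^2(U^d\times V^d\times V^d)$. It determines
\begin{equation}\label{eq:aux}
\begin{aligned}
u&=\bar u+\calF(w-\bar w),\\
\bar x&=e^{\,\cdot\,A}x^0+S(B\bar u+G\bar w+f),\\
x&=e^{\,\cdot\,A}x^0+S(Bu+Gw+f),\\
\lambda&=S^*\big(\tfrac12H^*\nabla\ell(H\bar x-r)+C^*\mu C(x-\bar x)\big).
\end{aligned}
\end{equation}
Here $(\bar x,\bar u)$ is the plan, $\lambda$ is its adjoint state, and $u$ is the control that the optimizer returns. We define
\begin{equation}\label{eq:M}
\calM(\zeta)=\begin{bmatrix}\calM_1(\zeta)\\ \calM_2(\zeta)\\ \calM_3(\zeta)\end{bmatrix}=
\begin{bmatrix}
\bar u+B^*\lambda\\
G^*\lambda+\mu(\bar w-w)+(m-\mu)\big(\bar w-\psi(C\bar x)\big)\\
\mu\big(w-\psi(Cx)\big)
\end{bmatrix}.
\end{equation}
Let $\calZ$ be the closed convex set of all $\zeta$ with admissible $\bar u$, and let $\calN_\calZ$ be its normal cone. For $\zeta\in\calZ$, the control $u$ is admissible, since either $\calF=0$ or $\bbU=U^d$. The \emph{optimizer dynamics} is
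\begin{equation}\label{eq:flow}
\tfrac{\dd}{\dd t}\zeta(t)\in-\calM(\zeta(t))-\calN_\calZ(\zeta(t)),\qquad\zeta(0)\in\calZ .
\end{equation}

\begin{thm}\label{thm:opt}
There are $\kappa,K>0$ such that the following holds for every problem with structure $\Sigma$.
\begin{itemize}
\item[(a)] The operator $\calM$ is $K$-Lipschitz and $\calM-\kappa I$ is accretive. Hence \eqref{eq:flow} is a maximally monotone pH system without external ports. It has a unique equilibrium $\hat\zeta$, and $\|\zeta(t)-\hat\zeta\|\le e^{-\kappa t}\|\zeta(0)-\hat\zeta\|$.
\item[(b)] Evaluate \eqref{eq:aux} at $\hat\zeta$, write $\hat u$ for the resulting control $u$, and set
\[
\bar J=\int_0^{t_f}\ell(H\bar x-r)+|\bar u|^2\,\dd\tau,\qquad J_e=\|\hat u-\bar u\|^2+\|H(x-\bar x)\|^2 .
\]
Then $\underline J=\bar J+J_e/\theta$ satisfies
\[
\underline J\le J_*\le J(\hat u)\le(1+\theta)\underline J .
\]
\item[(c)] Let $u^0=\proj_\bbU(0)$, and let $w^0$ be the signal $\psi(Cx)$ along the plant trajectory with control $u^0$. If $\zeta(0)=(u^0,w^0,w^0)$, then $J(u(t))\le(1+\theta+Ke^{-\kappa t})J_*$ for all $t\ge0$.
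\end{itemize}
\end{thm}
\begin{proof}
Let $s(\cdot,\cdot)$ denote the symmetric bilinear form of $s$. For any $\zeta$, the pair $e=(u-\bar u,w-\bar w)$ is a forward trajectory with state $x-\bar x$, and Lemma~\ref{lem:F} applies to it. For every forward trajectory $h'=(u',w')$ with state $x'$, the definition of $\lambda$ gives
\begin{equation}\label{eq:test}
\begin{aligned}
\langle\calM_1(\zeta),u'\rangle+\langle\calM_2(\zeta),w'\rangle
={}&\langle\bar u,u'\rangle+\tfrac12\langle\nabla\ell(H\bar x-r),Hx'\rangle+[\mu,s(e,h')]\\
&+\big\langle(m-\mu)(\bar w-\psi(C\bar x)),w'\big\rangle .
\end{aligned}
\end{equation}

(a) The Lipschitz bound is clear. Take two states, denote differences by $\Delta$, and put $\bar h=(\Delta\bar u,\Delta\bar w)$. Then $(\Delta u,\Delta w)=\bar h+\Delta e$. We use $\langle a-b,a\rangle\ge\frac12(|a|^2-|b|^2)$ and the nonexpansiveness of the $\psi_i$ to obtain
\begin{align*}
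\big\langle(m-\mu)(\Delta\bar w-\Delta\psi(C\bar x)),\Delta\bar w\big\rangle&\ge-\tfrac12[m-\mu,s(\bar h)],\\
\langle\Delta\calM_3,\Delta w\rangle&\ge-\tfrac12[\mu,s(\bar h+\Delta e)].
\end{align*}
Now apply \eqref{eq:test} with $h'=\bar h$ to both states and subtract. Since $\ell-\sigma|\cdot|^2$ is convex,
\begin{align*}
\langle\Delta\calM,\Delta\zeta\rangle
&\ge Q(\bar h)+[\mu,s(\Delta e,\bar h)]-\tfrac12[m-\mu,s(\bar h)]-\tfrac12[\mu,s(\bar h+\Delta e)]\\
&=Q(\bar h)-\tfrac12[m,s(\bar h)]-\tfrac12[\mu,s(\Delta e)]\\
&\ge\tfrac{\kappa_0}2\|\bar h\|^2+\tfrac{\kappa_1}2\|\Delta w-\Delta\bar w\|^2\ \ge\ \kappa\|\Delta\zeta\|^2,
\end{align*}
where the last line uses \eqref{eq:P} and \eqref{eq:D}. The other assertions follow from the facts recalled in the introduction.

(b) At equilibrium, $\calM_3=0$, that is, $w=\psi(Cx)$. Hence $x$ is the plant trajectory with control $\hat u$. By \eqref{eq:ell} and the triangle inequality,
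\[
J(\hat u)\le\big(\bar J^{1/2}+J_e^{1/2}\big)^2\le(1+\theta)(\bar J+J_e/\theta).
\]
It remains to show $\underline J\le J_*$. Let $u^*$ be admissible, with plant trajectory $x^*$ and $w^*=\psi(Cx^*)$. Then $h^*=(u^*-\bar u,w^*-\bar w)$ is a forward trajectory with state $x^*-\bar x$. Convexity gives
\[
J(u^*)\ge\bar J+2\langle\bar u,u^*-\bar u\rangle+\langle\nabla\ell(H\bar x-r),H(x^*-\bar x)\rangle+Q(h^*).
\]
At equilibrium, the expression \eqref{eq:test} is nonnegative for $h'=h^*$. With $\varrho=\bar w-\psi(C\bar x)$ and \eqref{eq:P}, we obtain
\begin{align*}
J(u^*)\ge\bar J&+[\mu,s(h^*)-2s(e,h^*)]\\
&+\sum_i\int_0^{t_f}(m_i-\mu_i)\big(s_i(h^*)-2\langle\varrho_i,w_i^*-\bar w_i\rangle\big)\,\dd\tau .
\end{align*}
The last integrand is nonnegative, because $m_i\ge\mu_i$ and
\[
s_i(h^*)-2\langle\varrho_i,w_i^*-\bar w_i\rangle=|C_ix^*-C_i\bar x|^2-|\psi_i(C_ix^*)-\psi_i(C_i\bar x)|^2+|\varrho_i|^2 .
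\]
Moreover, $s(h^*)-2s(e,h^*)=s(h^*-e)-s(e)$, and
\[
s_i(h^*-e)=|C_ix^*-C_ix|^2-|\psi_i(C_ix^*)-\psi_i(C_ix)|^2\ge0 .
\]
Thus $J(u^*)\ge\bar J-[\mu,s(e)]\ge\bar J+J_e/\theta$ by \eqref{eq:D}.

(c) For any $\zeta^0\in\calZ$, part (a) and $\langle\calM(\hat\zeta),\zeta^0-\hat\zeta\rangle\ge0$ imply
\begin{equation}\label{eq:start}
\kappa\|\zeta^0-\hat\zeta\|\le\|\calM(\zeta^0)\|.
\end{equation}
For the given initial state, $\calM(\zeta(0))=(u^0+B^*\lambda,G^*\lambda,0)$. By \eqref{eq:ell}, its norm is at most $KJ(u^0)^{1/2}$. Every admissible $u^*$ satisfies $\|u^0\|\le\|u^*\|\le J(u^*)^{1/2}$, so \eqref{eq:Jlip} yields $J(u^0)\le KJ_*$. Hence $\|u(t)-\hat u\|\le Ke^{-\kappa t}J_*^{1/2}$. The claim follows from (b) and \eqref{eq:Jlip}.
\end{proof}
\noindent This proves Theorem~\ref{thm:main}(a). The equilibrium need not be a stationary point of $J$. This allows it to avoid poor local minimizers such as the one in the introduction.

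\section{Hardness below the threshold}\label{sec:hard}
\noindent In the hard problems, a cheap control exists if a function $\varphi$ on $\R^n$ is large in some direction, and finding this direction is difficult. We first isolate the properties that are needed.

\begin{defn}\label{def:gap}
A \emph{$\rho$-gap family} assigns to each $n$ and each nonexpansive, positively homogeneous $\varphi:\R^n\to\R$ an optimal control problem $\mathrm P_\varphi$ with quadratic cost and dimension $O(n)$. The horizon is fixed. The norms of the data and the Lipschitz constant of the dynamics are bounded independently of $n$ and $\varphi$. Furthermore, there are constants $\delta\in(0,1)$ and $\varepsilon,j_0>0$ with the following properties.
\begin{itemize}
\item[(G1)] The function $\varphi$ enters only the nonlinearity, and all other data are computable in time polynomial in $n$. The nonlinearity is evaluated in polynomial time from the values of $\varphi$ at $k$ arguments $\omega_1,\dots,\omega_k$, with $k$ fixed. These arguments do not depend on $\varphi$, neither in a single evaluation nor along the trajectory generated by a given control.
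\item[(G2)] If $\varphi(\vartheta)\ge1-\delta$ for some unit vector $\vartheta$, then $J_*\le j_0$.
\item[(G3)] If an admissible control $u$ generates arguments with $\|\varphi(\omega)\|\le\delta\|\omega\|$, where $\varphi(\omega)=(\varphi(\omega_i))_i$, then $J(u)\ge\rho j_0+2\varepsilon$.
\end{itemize}
\end{defn}

We use the hardness of \emph{label cover}, which follows from the PCP theorem \cite{ALMSS98} and parallel repetition \cite{Raz98}. An instance is a bipartite graph with edge set $\mathsf E$ and a map $\pi_{\mathsf e}:\mathsf A\to\mathsf B$ for each edge. A labeling assigns elements of $\mathsf A$ to the left vertices and elements of $\mathsf B$ to the right vertices. It satisfies $\mathsf e$ if $\pi_{\mathsf e}$ maps the left label to the right label. For every $\delta>0$ there are finite sets $\mathsf A,\mathsf B$ for which it is NP-hard to distinguish the following two cases: some labeling satisfies all edges, or no labeling satisfies more than $\delta^2|\mathsf E|$ edges.

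\begin{lem}\label{lem:gap}
On a $\rho$-gap family, finding an admissible control with $J(u)\le\rho J_*+\varepsilon$ with probability at least $1/2$ requires a number of evaluations of the nonlinearity that is exponential in $n$. The task is NP-hard when $\varphi$ is the value function of an explicitly given linear program.
\end{lem}
\begin{proof}
Let $\vartheta$ be uniformly distributed in $\{\pm n^{-1/2}\}^n$, and set
\[
\varphi_\vartheta(\omega)=\max\{0,\langle\vartheta,\omega\rangle-\delta|\omega|\}.
\]
Where this function is positive, its gradient has squared norm $1-2\delta\langle\vartheta,\omega\rangle/|\omega|+\delta^2\le1$. So it is nonexpansive, and $J_*\le j_0$ by (G2). For a fixed $\omega$, Hoeffding's inequality shows that $\varphi_\vartheta(\omega)\ne0$ with probability at most $e^{-\delta^2n/2}$.

Consider an algorithm with at most $N$ evaluations, which we answer by rounding the exact values. Fix its random choices and run it on $\mathrm P_0$. It receives the same answers on $\mathrm P_{\varphi_\vartheta}$, except with probability at most $kNe^{-\delta^2n/2}$. The control returned on $\mathrm P_0$ generates a signal $\omega$ that is independent of $\vartheta$. The expectation of $\|\varphi_\vartheta(\omega)\|^2$ is therefore at most $e^{-\delta^2n/2}\|\omega\|^2$. By Markov's inequality and (G3), the algorithm succeeds with probability at most $(kN+\delta^{-2})e^{-\delta^2n/2}$. This proves the first assertion.

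For the second, take a label cover instance. After passing to $|\mathsf E|$ disjoint copies, we may assume that $|\mathsf E|$ is a square. Assign to each vertex $\mathsf v$ a nonnegative vector $\xi_{\mathsf v}$, indexed by its labels, with sum at most $1$. For each edge $\mathsf e=(\mathsf v,\mathsf v')$, impose the linear constraints
\[
\xi_{\mathsf v'}(\mathsf b)=\sum_{\mathsf a:\ \pi_{\mathsf e}(\mathsf a)=\mathsf b}\xi_{\mathsf v}(\mathsf a),\qquad\mathsf b\in\mathsf B .
\]
Let $n=|\mathsf E||\mathsf B|$, and let $\calK\subset\R^n$ be the set of the resulting vectors $|\mathsf E|^{-1/2}(\xi_{\mathsf v'})_{(\mathsf v,\mathsf v')\in\mathsf E}$. It contains $0$ and lies in the unit ball. Its support function $\varphi(\omega)=\max_{z\in\calK}\langle z,\omega\rangle$ is thus nonexpansive, and it is the value of a linear program.

A labeling that satisfies all edges gives a unit vector in $\calK$, so that $J_*\le j_0$. Conversely, given $z\in\calK$, draw the labels independently according to the $\xi_{\mathsf v}$, distributing any missing mass arbitrarily. An edge $(\mathsf v,\mathsf v')$ is then satisfied with probability at least $|\xi_{\mathsf v'}|^2$. Hence some labeling satisfies at least $|z|^2|\mathsf E|$ edges. In the second case of label cover we therefore have $0\le\varphi\le\delta|\cdot|$, and every admissible control costs at least $\rho j_0+2\varepsilon$.

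The cost of the returned control thus distinguishes the two cases. If $\|u\|^2>\rho j_0+\varepsilon$, we are in the second case. Otherwise Euler's method computes $J(u)$ up to $\varepsilon/3$ in polynomial time, since the Lipschitz constant of the dynamics is bounded.
\end{proof}

The next result completes the proof of Theorem~\ref{thm:main}(c).

\begin{prop}\label{prop:hard}
Let $\Sigma$ be rational and $1\le\rho<1+\gamma^2$. Then there is a $\rho$-gap family of problems with structure $\Sigma$, with input data as in Definition~\ref{def:alg}.
\end{prop}
\begin{proof}
Choose a forward trajectory $h=(u_h,w_h)$ with state $x_h$ and a backward trajectory $h^\circ=(\eta,q)$ with state $p$ such that
\[
s=s(h)\ge0,\quad s^\circ=s^\circ(h^\circ)\ge0,\quad Q(h)=Q^\circ(h^\circ)=1,
\]
and such that $\gamma_0=\Phi(s,s^\circ)$ satisfies $1+\gamma_0^2>\rho$. The normalization is possible because, by \eqref{eq:gronwall}, $\Phi(s,s^\circ)>0$ forces $Q$ and $Q^\circ$ to be positive. After adding zero copies, both trajectories have the same number $d_0$ of copies. Put $R=\gamma_0+1/\gamma_0$. In this proof, $K$ may depend on $h$ and $h^\circ$, but not on $n$, $\varphi$ or $\delta$.

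\smallskip
\noindent\underline{\emph{Step 1: A time-varying model problem.}} The vectors $C_ix_h$ and $(w_{h,i},\sqrt{s_i})$ have equal norms, and so do $G_i^*p$ and $(q_i,\sqrt{s_i^\circ})$. Hence there are measurable families of linear contractions of rank at most one,
\[
\Lambda_i(\tau):V_i^{d_0}\to V_i^{d_0}\times\R,\qquad\Theta_i(\tau):V_i^{d_0}\times\R\to V_i^{d_0},
\]
with
\begin{equation}\label{eq:contr}
\Lambda_iC_ix_h=(w_{h,i},\sqrt{s_i}),\qquad\Theta_i^*G_i^*p=(q_i,\sqrt{s_i^\circ}).
\end{equation}
We use $n+1$ groups of $d_0$ copies, with states $z_0,\dots,z_n$ and controls $u_0,\dots,u_n$. For $v=(v_0,\dots,v_n)$, define $\psi_i^0(\tau,v)=(w_0,\dots,w_n)$ and $\omega_i=(\omega_{i1},\dots,\omega_{in})\in\R^n$ by
\begin{equation}\label{eq:psi0}
(w_j,\omega_{ij})=\Lambda_i(\tau)v_j\quad(j=1,\dots,n),\qquad w_0=\Theta_i(\tau)\big(v_0,\varphi(\omega_i)\big).
\end{equation}
As a composition of nonexpansive maps, $\psi_i^0(\tau,\cdot)$ is nonexpansive, and it vanishes at $0$.

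All initial states are zero. If $\nu=0$, we impose the constraint $u_0=0$. Only group $0$ has an inhomogeneity and a reference. With $u_0^*=\nu B^*p/\gamma_0$, these are
\[
f=-Bu_0^*-\sum_iG_i\Theta_i(0,\sqrt{s_i}),\qquad r=\eta/\gamma_0 .
\]
The cost is
\[
J^0(u)=\|Hz_0-r\|^2+\sigma\sum_{j=1}^n\|Hz_j\|^2+\|u\|^2 .
\]

Suppose that $|\vartheta|=1$ and $\varphi(\vartheta)\ge1-\delta$. Apply $u_0=u_0^*$ and $u_j=\vartheta_ju_h$. By \eqref{eq:contr}, $z_j=\vartheta_jx_h$ for $j\ge1$ and $\omega_i=\sqrt{s_i}\,\vartheta$. Thus
\[
\dot z_0=Az_0+\sum_iG_i\Theta_i\big(C_iz_0,(\varphi(\vartheta)-1)\sqrt{s_i}\big),
\]
and $\sup|z_0|\le K\delta$ by \eqref{eq:gronwall}. This control therefore satisfies
\begin{equation}\label{eq:yes}
J^0(u)\le Q(h)+\gamma_0^{-2}Q^\circ(h^\circ)+K\delta=1+\gamma_0^{-2}+K\delta,\qquad\|u\|\le R .
\end{equation}

Now let $u$ be any admissible control. Pairing the equation of $z_0$ with $p$ and using \eqref{eq:contr} gives
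\[
\langle\eta,Hz_0\rangle+\langle q,Cz_0\rangle=\langle B^*p,u_0\rangle+\langle p,f\rangle+\langle q,Cz_0\rangle+\langle\sqrt{s^\circ},\varphi(\omega)\rangle .
\]
Here $\langle p,f\rangle=-\nu\|B^*p\|^2/\gamma_0-\gamma_0$ and $u_0=\nu u_0$. Since $Q^\circ(h^\circ)=1$, it follows that
\[
\langle\eta,r-Hz_0\rangle+\nu\langle B^*p,u_0\rangle=R-\langle\sqrt{s^\circ},\varphi(\omega)\rangle .
\]
By the Cauchy--Schwarz inequality, the left side is at most $J^0(u)^{1/2}$. Hence
\begin{equation}\label{eq:no}
J^0(u)^{1/2}\ge R-K\|\varphi(\omega)\|.
\end{equation}

\smallskip
\noindent\underline{\emph{Step 2: Removing the time dependence.}} Fix a rational $\delta\in(0,1)$. Approximate $\Lambda_i$ and $\Theta_i$ within $\delta$ in $L^2$ by continuous, piecewise linear, contraction-valued functions on $\R$ with finitely many rational nodes and rational nodal values. Let $\psi_i^1(\tau,v)$ be the resulting map \eqref{eq:psi0}. It is nonexpansive in $v$ and vanishes at $v=0$. There are $L_\delta\ge1$ and functions $\varrho_i$ with $\|\varrho_i\|\le2\delta$, independent of $n$ and $\varphi$, such that
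\begin{equation}\label{eq:pert}
\begin{aligned}
|\psi_i^1(\tau',v)-\psi_i^1(\tau,v)|&\le L_\delta|\tau'-\tau||v|,\\
|\psi_i^1(\tau,v)-\psi_i^0(\tau,v)|&\le\varrho_i(\tau)|v| .
\end{aligned}
\end{equation}
The same bounds hold for the arguments $\omega_i$.

By \eqref{eq:gronwall}, there is a rational $R_1$, independent of $n$, $\varphi$ and $\delta$, such that $|Cz|\le R_1$ whenever $z=S(Bu+Gw+\tilde f)$ with $|w|\le|Cz|$, $\|u\|\le R$ and $\|\tilde f\|\le\|f\|+1$. Let $\Pi$ project $v_0$ and $(v_1,\dots,v_n)$ separately onto the balls of radius $R_1$.

We add one more copy, with state $z_c$ and free control $u_c$, which serves as a clock. Choose a rational $\xi\in X$ with $C_i\xi\ne0$ for all $i$. For a rational $\alpha\ge L_\delta/\delta$, define
\[
\psi_i(v,v_c)=\big((1-\delta)\,\psi_i^1(\chi_i(v_c),\Pi v),\ 0\big),\qquad\chi_i(v_c)=\frac{\langle v_c,C_i\xi\rangle}{\alpha|C_i\xi|^2}.
\]
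This map has Lipschitz constant $1-\delta$ in $v$ and $KL_\delta/\alpha$ in $v_c$. We fix $\alpha$ so large that it is nonexpansive. The clock starts at zero, has the inhomogeneity $f_c=\alpha(\xi-\tau A\xi)$, and adds $\|Hz_c-r_c\|^2+\|u_c\|^2$ to the cost, where $r_c=\alpha\tau H\xi$. Finally, replace $f,r,f_c,r_c$ by rational dyadic step functions within $\delta$ in $L^2$. This defines $\mathrm P_\varphi$, with $d=(n+1)d_0+1$. The groups $1,\dots,n$ and the clock are influenced neither by $z_0$ nor by $\varphi$, so (G1) holds.

Let $\|u\|\le R$. Then $\sup|z_c(\tau)-\alpha\tau\xi|\le K(\|u_c\|+\delta)$, and hence
\[
L_\delta|\chi_i(C_iz_c(\tau))-\tau|\le K\delta .
\]
Moreover, $\Pi$ acts as the identity along the trajectory. By \eqref{eq:pert} and \eqref{eq:gronwall}, the states $(z_0,\dots,z_n)$ and the signal $\omega$ differ by at most $K\delta$ in $L^2$ from those of the model problem with the same controls. The clock contributes a nonnegative cost, which is at most $K\delta$ if $u_c=0$.

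Under the hypothesis of (G2), \eqref{eq:yes} now gives $J_*\le1+\gamma_0^{-2}+K\delta$. Under the hypothesis of (G3), \eqref{eq:no} gives $J(u)\ge R^2-K\delta$ if $\|u\|\le R$. If $\|u\|>R$, this bound is trivial. Since
\[
R^2=(1+\gamma_0^2)(1+\gamma_0^{-2})>\rho(1+\gamma_0^{-2}),
\]
both (G2) and (G3) hold for suitable $j_0,\varepsilon>0$ once $\delta$ is small.
\end{proof}

\section{Control-by-interconnection for monotone pH plants}\label{sec:cbi}
\noindent Let $c,\beta>0$, let $\rho_0$ be given by \eqref{eq:rho0}, and put $b=c(\rho_0-1)$. Then
\begin{equation}\label{eq:b}
\beta^2=4b(b+c)=4c^2\rho_0(\rho_0-1).
\end{equation}
We first show that, for strongly monotone pH plants, the factor in Theorem~\ref{thm:main} is bounded uniformly in the horizon and in the size of the nonlinearity. It tends to $1$ as the nonlinearity vanishes.

\begin{prop}\label{prop:phbound}
Consider a structure \eqref{eq:phstructure} with $H=I$, $\sigma=1$ and $\|B\|\le\beta$. Assume that $-A_0-cI$ is m-accretive and that $\sum_i|E_i^*x|^2\le L|x|^2$ for all $x$. Then
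\[
1+\gamma^2\le\min\Big\{\rho_0,\ 1+\frac{L^2}{4c^2}\Big\}.
\]
\end{prop}
\begin{proof}
Let $h,h^\circ$ be as in Definition~\ref{def:gamma}. We have
\[
-\tfrac12|Cx|^2+\tfrac12\langle Cx,w\rangle\le-\tfrac14\sum_is_i,\qquad-2|G^*p|^2+2\langle G^*p,q\rangle\le-\sum_is_i^\circ .
\]
The energy inequalities for $x$ and $p$, together with \eqref{eq:b}, therefore give
\[
\tfrac14\|s\|_1\le\beta\|u\|\|x\|-c\|x\|^2\le b,\qquad\|s^\circ\|_1\le\|p\|-c\|p\|^2\le\frac1{4c}.
\]
In particular, $\|p\|\le1/c$. So we also have $\|s\|_1\le L\|x\|^2\le L$ and $\|s^\circ\|_1\le\frac L4\|p\|^2\le L/(4c^2)$. The claim follows from $\Phi(s,s^\circ)^2\le\|s\|_1\|s^\circ\|_1$.
\end{proof}

We now drop the Lipschitz assumption and consider the plant
\begin{equation}\label{eq:plant}
\dot x\in-M(x)+Bu+f,\qquad y=B^*x,\qquad x(0)=x^0\in\overline{D(M)},
\end{equation}
where $M$ is m-accretive on $X$, $B$ is bounded and $f\in L^2(X)$. The reference $r$ below is square integrable, and $J_*$ is again the infimum over all admissible open-loop controls. The controllers in the next theorem are monotone resistive elements, coupled to the plant in a power-preserving way. They use neither $M$ nor $f$ nor future values of $r$.

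\begin{thm}\label{thm:cbi}
The following statements hold for the plant \eqref{eq:plant}.
\begin{itemize}
\item[(a)] Let $M-cI$ be accretive, let $\|B\|\le\beta$, and let $\bbU\subseteq U$ be nonempty, closed and convex. For $J(u)=\|x-r\|^2+\|u\|^2$ and every horizon, the feedback
\[
u=\proj_\bbU\Big(\frac{B^*r-y}{2c\rho_0}\Big)
\]
achieves $J(u)\le\rho_0J_*$.
\item[(b)] Let $\bbU=U$. For $J(u)=\|y-r\|^2+\|u\|^2$ and every horizon, the feedback $u=r-y$ achieves $J(u)\le2J_*$.
\item[(c)] Let $c,\beta$ be rational. Let $1\le\rho<\rho_0$ in case {\rm(a)}, or $1\le\rho<2$ in case {\rm(b)}. For a sufficiently long horizon, the respective class contains a $\rho$-gap family without input constraints. Hence both lower bounds of Lemma~\ref{lem:gap} apply.
\end{itemize}
\end{thm}
\begin{proof}
Both feedbacks are Lipschitz in $x$. By \eqref{eq:incr} and the contraction principle, the closed loop has a unique weak solution $(x,u)$. Let $(x^*,u^*)$ be any admissible trajectory.

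(a) Put $e=x-r$ and $e^*=x^*-r$. At a fixed time, consider
\[
\Psi(e^*,u^*)=|e^*|^2+|u^*|^2-\frac1b\Big(\langle u^*-u,B^*(e^*-e)\rangle-c|e^*-e|^2\Big).
\]
By \eqref{eq:incr}, $J(u^*)\ge\int_0^{t_f}\Psi\,\dd\tau$. By \eqref{eq:b}, $\Psi$ is convex in $(e^*,u^*)$. At the point $(e/\rho_0,u)$, its gradient with respect to $e^*$ vanishes, and its gradient with respect to $u^*$ is $2u+B^*e/(c\rho_0)$. By the definition of $u$, this point minimizes $\Psi$ on $X\times\bbU$. The minimal value is $|e|^2/\rho_0+|u|^2$. Hence $J(u^*)\ge J(u)/\rho_0$.

(b) Put $e=y-r=-u$ and $e^*=B^*x^*-r$. By \eqref{eq:incr},
\[
J(u^*)\ge\|e^*\|^2+\|u^*\|^2-2\langle u^*-u,e^*-e\rangle=\|e^*-u^*-e\|^2+\|e\|^2\ge\tfrac12J(u).
\]

(c) We use the state $x=(\xi,z)\in\R\times\R^n$ with $x^0=0$, $f=0$ and $r=(1,0)$. In Definition~\ref{def:gap}, take $k=1$ and $\omega=z$. The constants $K$ below do not depend on $t_f$.

In case (a), let $a=2c\rho_0$, $\varkappa=2\sqrt{c(a-c)}$ and
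\[
M(\xi,z)=\big(2c\xi-\varkappa\varphi(z),\ az\big),\qquad Bu=(0,\beta u).
\]
Then $M-cI$ is accretive, since $\varkappa^2\le4c(a-c)$. Suppose first that $|\vartheta|=\varphi(\vartheta)=1$. Under the constant control $u=\varsigma a(a^2+\beta^2)^{-1/2}\vartheta$ with $\varsigma\ge0$, the running cost converges exponentially to $(1-g\varsigma)^2+\varsigma^2$, where
\[
g^2=\frac{\varkappa^2\beta^2}{4c^2(a^2+\beta^2)}=\rho_0-1 .
\]
The minimum over $\varsigma$ is $1/(1+g^2)=1/\rho_0$. If only $\varphi(\vartheta)\ge1-\delta$, the same control shows that $J_*\le(1/\rho_0+K\delta)t_f+K$. On the other hand, $\|\varphi(z)\|\le\delta\|z\|$ implies $\|\xi\|\le K\delta\|u\|$, and thus
\[
\sqrt{t_f}\le\|1-\xi\|+\|\xi\|\le(1+K\delta)J(u)^{1/2}.
\]
This gives (G2) and (G3) for small $\delta$ and large $t_f$. The gap persists if $a$ and $\varkappa$ are replaced by nearby rationals with $\varkappa^2\le4c(a-c)$.

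In case (b), let $B=I$, $u=(u_0,u_1)$ and $M(\xi,z)=(\xi-2\varphi(z),z)$, which is accretive. For $|\vartheta|=\varphi(\vartheta)=1$, the constant control $u=\frac14(1,\vartheta)$ has the steady state $\frac14(3,\vartheta)$ with running cost $\frac14$. So $\varphi(\vartheta)\ge1-\delta$ implies $J_*\le(\frac14+K\delta)t_f+K$. If $\|\varphi(z)\|\le\delta\|z\|$, then $\|\xi\|\le\|u_0\|+2\delta\|u_1\|$, and thus $\sqrt{t_f}\le(\sqrt2+2\delta)J(u)^{1/2}$. Again (G2) and (G3) follow for small $\delta$ and large $t_f$.
\end{proof}

\noindent Together, the two results show where an optimizer improves the worst case. On the classes of Theorem~\ref{thm:cbi}, where only monotonicity is assumed, no efficient method has a better horizon-uniform guarantee than the static interconnection, unless $\mathrm P=\mathrm{NP}$. This is so even if the method has the exact model and full preview. Once the nonlinearity is confined to known ports with known bounds, the optimizer \eqref{eq:flow} attains every factor above $1+\gamma^2$, which may be far smaller than $\rho_0$.

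\section{Conclusions}
\noindent For finite-horizon optimal control with nonexpansive nonlinearities and smooth convex costs, we constructed monotone pH optimizer dynamics with a certified guarantee relative to the global optimum. For every finite-dimensional rational structure, the factor $1+\gamma^2$ separates efficient from NP-hard approximation. The algorithm and the hard problems come from the two sides of one convex duality. For two quadratic tracking problems for monotone pH plants, the horizon-uniform threshold is explicit and is attained by static feedback.

The lower bounds are worst-case statements in high dimension. They use references or inhomogeneities, and nonlinearities that couple many coordinates. Narrower classes, such as scalar resistive elements, may admit better factors. We make no claim at $\rho=1+\gamma^2$ itself. State constraints and a receding-horizon implementation of \eqref{eq:flow} are not treated here.

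\begin{thebibliography}{99}
\bibitem{ApkaGahi95} P.~Apkarian and P.~Gahinet. A convex characterization of gain-scheduled $H_\infty$ controllers. \emph{IEEE Trans. Automat. Control}, 40:853--864, 1995.
\bibitem{ALMSS98} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM}, 45:501--555, 1998.
\bibitem{BellRoga95} M.~Bellare and P.~Rogaway. The complexity of approximating a nonlinear program. \emph{Math. Programming}, 69:429--441, 1995.
\bibitem{BlonTsit00} V.~D. Blondel and J.~N. Tsitsiklis. A survey of computational complexity results in systems and control. \emph{Automatica}, 36:1249--1274, 2000.
\bibitem{Brez73} H.~Br\'ezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.
\bibitem{Brie02} A.~Brieden. Geometric optimization problems likely not contained in APX. \emph{Discrete Comput. Geom.}, 28:201--209, 2002.
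\bibitem{CamSch23} M.~K. Camlibel and A.~J. van der Schaft. Port-Hamiltonian systems theory and monotonicity. \emph{SIAM J. Control Optim.}, 61:2193--2221, 2023.
\bibitem{Colo19} M.~Colombino, J.~W. Simpson-Porco, and A.~Bernstein. Towards robustness guarantees for feedback-based optimization. arXiv:1905.07363, 2019.
\bibitem{DGS93} J.~C. Doyle, T.~T. Georgiou, and M.~C. Smith. The parallel projection operators of a nonlinear feedback system. \emph{Systems Control Lett.}, 20:79--85, 1993.
\bibitem{GPS26} H.~Gernandt, T.~Preuster, and M.~Schaller. Optimization-based control by interconnection of nonlinear port-Hamiltonian systems. arXiv:2602.06670, 2026.
\bibitem{GS25} H.~Gernandt and M.~Schaller. Port-Hamiltonian structures in infinite-dimensional optimal control: Primal-dual gradient method and control-by-interconnection. \emph{Systems Control Lett.}, 197:106030, 2025. arXiv:2406.01087.
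\bibitem{GoelHass21} G.~Goel and B.~Hassibi. Competitive control. arXiv:2107.13657, 2021.
\bibitem{Goel19} G.~Goel, Y.~Lin, H.~Sun, and A.~Wierman. Beyond online balanced descent: An optimal algorithm for smoothed online optimization. In \emph{Advances in Neural Information Processing Systems 32}, 2019.
\bibitem{IvdS26} O.~V. Iftime and A.~J. van der Schaft. Well-posedness and strong convergence of infinite-dimensional port-Hamiltonian primal-dual gradient dynamics. arXiv:2610.16263, 2026.
\bibitem{Lass08} J.~B. Lasserre, D.~Henrion, C.~Prieur, and E.~Tr\'elat. Nonlinear optimal control via occupation measures and LMI-relaxations. \emph{SIAM J. Control Optim.}, 47:1643--1666, 2008.
\bibitem{Lin26} Y.~Lin, Z.~Duan, T.~Li, N.~Bai, and Z.~Sun. Characterizing robustness in nonlinear optimal control: From stability to optimality. arXiv:2607.07570, 2026.
\bibitem{MegrTrei93} A.~Megretski and S.~Treil. Power distribution inequalities in optimization and robustness of uncertain systems. \emph{J. Math. Systems Estim. Control}, 3:301--319, 1993.
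\bibitem{NemiYudi83} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Pack94} A.~Packard. Gain scheduling via linear fractional transformations. \emph{Systems Control Lett.}, 22:79--92, 1994.
\bibitem{Pham22} T.~Pham, N.~Vu, I.~Prodan, and L.~Lef\`evre. A combined control by interconnection--model predictive control design for constrained port-Hamiltonian systems. \emph{Systems Control Lett.}, 167:105336, 2022.
\bibitem{Ragh08} P.~Raghavendra. Optimal algorithms and inapproximability results for every CSP? In \emph{Proc. 40th ACM Symposium on Theory of Computing}, pages 245--254, 2008.
\bibitem{Raz98} R.~Raz. A parallel repetition theorem. \emph{SIAM J. Comput.}, 27:763--803, 1998.
\bibitem{Saba22} O.~Sabag, S.~Lale, and B.~Hassibi. Optimal competitive-ratio control. arXiv:2206.01782, 2022.
\bibitem{Steg15} T.~Stegink, C.~De Persis, and A.~van der Schaft. Port-Hamiltonian formulation of the gradient method applied to smart grids. \emph{IFAC-PapersOnLine}, 48(13):13--18, 2015.
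\bibitem{vdS26} A.~van der Schaft. Suboptimal control by primal-dual gradient dynamics. arXiv:2606.18818, 2026.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:robust}}\label{app:robust}
\noindent Write $Q=Q(h)$, $Q^\circ=Q^\circ(h^\circ)$ and $\delta=\|a-s(h)\|_1+\|b-s^\circ(h^\circ)\|_1$. If $Q+Q^\circ+\delta=0$, then $u=0$ and $s(h)=a\ge0$. By \eqref{eq:gronwall}, this forces $a=0$, and there is nothing to prove. By homogeneity, we may thus assume $Q+Q^\circ+\delta=1$.

\smallskip
\noindent\underline{\emph{Step 1:}} We replace $h=(u,w)$, with state $x$, by a nearby trajectory that satisfies the sign condition. Put $v_i=C_ix$ and define the contractions
\[
\Gamma_i(\tau)=\frac{w_i\,\langle v_i,\cdot\,\rangle}{|v_i|\max\{|v_i|,|w_i|\}},
\]
with $\Gamma_i=0$ where $v_i=0$. Then
\[
|w_i-\Gamma_iv_i|^2=\max\{0,|w_i|-|v_i|\}^2\le\max\{0,-s_i(h)\}\le|a_i-s_i(h)|,
\]
so that $\|w-\Gamma Cx\|^2\le\delta$. Let $\tilde x$ solve the linear Volterra equation $\tilde x=S(Bu+G\Gamma C\tilde x)$. Set $\tilde w=\Gamma C\tilde x$ and $\tilde h=(u,\tilde w)$. Then $s(\tilde h)\ge0$. Applying \eqref{eq:gronwall} to $\tilde x$ and to $x-\tilde x$ gives
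\[
\|\tilde x\|+\|\tilde w\|\le K,\qquad\|x-\tilde x\|+\|w-\tilde w\|\le K\sqrt\delta .
\]
Consequently,
\[
\|s(\tilde h)\|_1\le K,\qquad\|s(\tilde h)-a\|_1+|Q(\tilde h)-Q|\le K\sqrt\delta .
\]
The same construction, with $(\eta,q,G^*p)$ in place of $(u,w,Cx)$, gives a backward trajectory $\tilde h^\circ$ with $s^\circ(\tilde h^\circ)\ge0$ and the analogous bounds.

\smallskip
\noindent\underline{\emph{Step 2:}} By Definition~\ref{def:gamma} and homogeneity,
\[
2\Phi(s(\tilde h),s^\circ(\tilde h^\circ))\le2\gamma\big(Q(\tilde h)Q^\circ(\tilde h^\circ)\big)^{1/2}\le\gamma(Q+Q^\circ)+K\sqrt\delta .
\]
For nonnegative arguments, we have
\[
|\Phi(a,b)-\Phi(\tilde a,\tilde b)|\le\big(\|a-\tilde a\|_1\|b\|_1\big)^{1/2}+\big(\|\tilde a\|_1\|b-\tilde b\|_1\big)^{1/2}.
\]
Hence $2\Phi(a,b)\le\gamma(Q+Q^\circ)+K\delta^{1/4}$. By Young's inequality, $K\delta^{1/4}\le(\gamma_1-\gamma)+K_1\delta$ for some $K_1$. Since $Q+Q^\circ+\delta=1$, the lemma follows with $K_0=K_1+\gamma_1-\gamma$. \qed

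\section{Proof of Theorem~\ref{thm:main}(b)}\label{app:disc}
\noindent Fix a rational $\theta\in(\gamma^2,\rho-1]$ and multipliers as in Proposition~\ref{prop:mult}. They consist of finitely many rational numbers that depend only on $\Sigma$ and $\theta$, and they are built into the algorithm.

\smallskip
\noindent\underline{\emph{Step 1:}} By Theorem~\ref{thm:opt}(a), there is a fixed rational step size $\alpha>0$ such that
\[
\mathcal T(\zeta)=\proj_\calZ\big(\zeta-\alpha\calM(\zeta)\big)
\]
is a contraction with fixed point $\hat\zeta$ and a constant $\omega<1$ independent of the problem. Let $\zeta^0=(\proj_\bbU(0),0,0)$. By \eqref{eq:start}, \eqref{eq:gronwall} and \eqref{eq:ell}, the numbers $\|\zeta^0\|$, $\|\hat\zeta\|$ and $J(\hat u)^{1/2}$ are at most $KD$.

\smallskip
\noindent\underline{\emph{Step 2:}} Let $P_l$ be the averaging operator on the uniform grid with $2^l$ cells, where this grid refines those of $f$, $r$, $m$ and $m^\circ$. Since $X$ is finite-dimensional, $S$ and $S^*$ are bounded from $L^2$ to $H^1$. Hence $\|S-P_lSP_l\|\le K2^{-l}$.

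In \eqref{eq:F} and \eqref{eq:aux}, replace $S$ by $P_lSP_l$ and $e^{\,\cdot\,A}x^0$ by its cell averages. The inverse in \eqref{eq:F} has norm at most $1$ before and after this change, so $\calF$ changes by at most $K2^{-l}$. The modified iteration maps step functions to step functions. One step consists of linear algebra of size $O(2^ld)$ and $O(2^l)$ evaluations of $\psi$, $\nabla\ell$ and $\proj_\bbU$. The entries of $P_lSP_l$ are integrals of $e^{\tau A}$ and are computed from its Taylor series.

We carry out all operations with $L^2$-error at most $2^{-l}$, rounding before each evaluation. This requires polynomially many bits. The computed iterates satisfy
\[
\|\zeta^{j+1}-\hat\zeta\|\le\omega\|\zeta^j-\hat\zeta\|+K2^{-l}\big(\|\zeta^j\|+D\big).
\]
If $l$ exceeds a fixed constant, then $\|\zeta^j-\hat\zeta\|\le K2^{-l}D$ after $O(l)$ steps. The associated step control $u$ is admissible: either $\bbU=U^d$, or $u=\bar u$ consists of answers for $\proj_\bbU$. By \eqref{eq:Jlip} and Theorem~\ref{thm:opt}(b),
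\[
J(u)\le J(\hat u)+K2^{-l}D^2\le\rho J_*+K2^{-l}D^2 .
\]
The smallest permitted $l$ with $2^l\ge KD^2/\varepsilon$ gives an efficient $\rho$-approximation. \qed

\end{document}
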